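\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\argmin}{\mathop{\mathrm{argmin}}}
\newcommand{\st}{\mathop{\mathrm{subject\,\,to}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lead}[1]{\medskip\noindent{\it #1}}
\def\R{\mathbb{R}}
\def\hx{\hat{x}}
\def\cA{\mathcal{A}}
\allowdisplaybreaks

\title{Sharp Suboptimality Bounds for Stagewise Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stagewise algorithms approximate the solution path of a norm-constrained convex problem using one linear minimization per estimate. For an $L$-smooth loss, Tibshirani (2015) proved that the small-step estimate at parameter value $t$, started from a solution at $t_0$, is suboptimal by at most $L(t^2-t_0^2)$. He also gave a condition under which a shrunken variant is exact.

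We determine the worst-case limiting suboptimality of both procedures, over all norms, for every $t_0$, $t$ and amount of shrinkage. For quadratic losses we find it exactly, in closed form. Without shrinkage and from $t_0=0$, it is $Lt^2/(8e)$. For general smooth convex losses we find it within a factor of 3, and replace $Lt^2$ by $17Lt^2/192$. The bounds hold at every step size, with a remainder whose order cannot be improved. We also show that the earlier condition for exactness is never satisfied. For a class of losses containing the squared and logistic losses, we replace it by a necessary and sufficient condition for recovering the path.
\end{abstract}

\section{Introduction}

Let $f:\R^n\to\R$ be convex and differentiable, let $g$ be a norm with dual norm $g^*$, and consider
\begin{equation}
\label{eq:prob}
\hx(t)\in\argmin_{x\in\R^n}\, f(x)\;\,\st\;\, g(x)\le t .
\end{equation}
Write $F(t)=f(\hx(t))$. We assume throughout that, for some $L>0$,
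\begin{equation}
\label{eq:lip}
g^*\big(\nabla f(x)-\nabla f(x')\big)\le L\,g(x-x')\quad\text{for all } x,x'.
\end{equation}
\citet{tib} proposed the following way to trace the solutions of \eqref{eq:prob} approximately as $t$ grows.

\begin{algorithm}[\textbf{Stagewise procedure, with optional shrinkage}]
\label{alg}
Choose $\epsilon>0$, $\alpha\in(0,1]$, $t_0\ge0$, and a solution $x^{(0)}=\hx(t_0)$. For $i=0,1,2,\ldots$, set
\begin{gather*}
x^{(i+1)}=\alpha x^{(i)}+\epsilon v^{(i)},\qquad t_{i+1}=\alpha t_i+\epsilon,\\
\text{where}\;\, v^{(i)}\in\argmin_{z\in\R^n}\,\ip{\nabla f(x^{(i)})}{z}\;\,\st\;\,g(z)\le1 .
\end{gather*}
\end{algorithm}

The case $\alpha=1$ is the {\it general stagewise} procedure, and $\alpha<1$ is the {\it shrunken stagewise} procedure. With squared loss, the $\ell_1$ norm and $\alpha=1$, the algorithm is forward stagewise regression and \eqref{eq:prob} is the lasso. By a {\it run} we mean iterates $x^{(0)},\ldots,x^{(k)}$ with $t_k=t>t_0$, with ties broken arbitrarily.

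How much larger than $F(t)$ can $f(x^{(k)})$ be? Theorem 1 of \citet{tib} states that, for $\alpha=1$,
\begin{equation}
\label{eq:old}
f(x^{(k)})-F(t)\le L(t^2-t_0^2)+L(t-t_0)\epsilon .
\end{equation}
Theorem 2 of that paper states that the left side vanishes as $\epsilon\to0$ if $(1-\alpha)/\epsilon\to0$, $(1-\alpha)/\epsilon^2\to\infty$, and the gradients along the run satisfy a decay condition. This paper sharpens both results.

\subsection{Summary of results}

\begin{enumerate}
\item {\it The worst case.} Theorem \ref{thm:upper} bounds the suboptimality of every run, with or without shrinkage, assuming only \eqref{eq:lip}. Theorem \ref{thm:lower} shows that its leading term is exact for quadratic losses, and hence within a factor of 3 of the truth for general losses. When $\alpha=1$ and $t_0=0$, the constant 1 in \eqref{eq:old} becomes $1/(8e)\approx0.046$ for quadratic losses and $17/192\approx0.089$ in general. For $t$ near $t_0$, the correct order is $(t-t_0)^2$, whereas \eqref{eq:old} is linear in $t-t_0$.

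\item {\it The role of shrinkage.} The limiting estimate at $t$ is exact for all problems if and only if $(1-\alpha)/\epsilon\to1/t$ (Corollary \ref{cor:regime}). When $(1-\alpha)/\epsilon\to0$, the worst case for quadratic losses is the same as with no shrinkage.

\item {\it Individual problems.} Theorem \ref{thm:adapt} gives a second bound, in terms of how far the solution path is from moving in stagewise directions. For the lasso, this is controlled by the total decrease in the absolute coefficients. For quadratic, logistic and similar losses, it follows that when $(1-\alpha)/\epsilon\to0$ the whole path is recovered precisely when \eqref{eq:prob} has a 1-Lipschitz path of solutions (Corollary \ref{cor:iff}).
\end{enumerate}

Section \ref{sec:props} gives background, Section \ref{sec:bounds} states the results, and Section \ref{sec:disc} discusses what is left open. The theorems are proved in the appendix.

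\section{Properties of stagewise runs}
\label{sec:props}

\subsection{Basic properties}

\begin{itemize}
\item {\it Feasibility.} By induction, $g(x^{(i)})\le t_i$ for all $i$.

\item {\it Two scale-free parameters.} Our bounds depend on a run through
\[
\rho=t_0/t\qquad\text{and}\qquad \kappa=(1-\alpha)t/\epsilon .
\]
We have $t_{i+1}-t_i=\epsilon-(1-\alpha)t_i=\alpha^i(t_1-t_0)$. As $t>t_0$, these increments are all positive. Thus $\rho,\kappa\in[0,1)$, and $g(x^{(i+1)}-x^{(i)})\le2\epsilon$. The unshrunken procedure has $\kappa=0$.

\item {\it Exact solutions.} Let $\lambda(x)=g^*(\nabla f(x))$. First-order optimality and convexity give, for all $s,s'\ge0$,
\begin{equation}
\label{eq:opt}
\ip{\nabla f(\hx(s))}{\hx(s)}=-s\lambda(\hx(s)),\qquad F(s')\ge F(s)-(s'-s)\lambda(\hx(s)).
\end{equation}
\end{itemize}

\subsection{The decay condition}
\label{sec:decay}

Write $\lambda_i=\lambda(x^{(i)})$. The decay condition in Theorem 2 of \citet{tib} asks for a constant $C$ and an index $r$, with $r/k\to\vartheta\in(0,1)$, such that
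\begin{equation}
\label{eq:decay}
\lambda_i/t_i\ge CL\;\;\text{for } 1\le i<r,\qquad \lambda_r/t_r\le C'L,\quad\text{where } C'=\frac{(C+1)\vartheta^2-2}{2}.
\end{equation}
In that theorem $\alpha\to1$ and $r\to\infty$. The next lemma shows that its hypothesis is then never met, which is why our lower bounds do not contradict it.

\begin{lemma}
No run with $\alpha\ge0.7$ satisfies \eqref{eq:decay} with $r\ge4$.
\end{lemma}
\begin{proof}
Since $\lambda_r\ge0$, we need $C'\ge0$. Then $C+1>0$, and so $C-2C'>1$. Also $t_{r-1}\ge(1+\alpha+\alpha^2)\epsilon>2\epsilon$ and $t_r\le2t_{r-1}$. Hence $\lambda_{r-1}-\lambda_r\ge(C-2C')Lt_{r-1}>2L\epsilon$. But \eqref{eq:lip} gives $\lambda_{r-1}-\lambda_r\le2L\epsilon$.
\end{proof}

\subsection{Related work}

For $\alpha<1$, Algorithm \ref{alg} is the Frank-Wolfe method \citep{fw,jaggi} with constant step $1-\alpha$, on the ball of radius $\epsilon/(1-\alpha)=t/\kappa$. Analyses of that method, such as that of \citet{fg}, compare the iterates with the optimum over this larger ball. Apart from \citet{tib}, the work closest to ours is by \citet{fgm}. For the lasso, they view the shrunken iteration as subgradient descent on a dual problem, and show that it approaches the solution at radius $t/\kappa$. They also bound the average error along the path for a variant in which the radius grows. The ``if'' half of Corollary \ref{cor:regime} is to be expected from these results. Our focus is the comparison with $F(t)$ for $\kappa<1$, where we know of no earlier lower bound or improvement on \eqref{eq:old}. Convergence bounds for boosting, such as those of \citet{zhangyu}, depend on the initial excess loss, which ours do not. \citet{paik} compare gradient and mirror descent with explicit regularization, and leave steepest descent in non-Euclidean norms for future work.

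For the $\ell_1$ norm, \citet{lars} showed that forward stagewise regression agrees with the lasso when the coefficient paths are monotone. \citet{rzh} gave a local version for other losses, and \citet{mono} characterized the stagewise path by a differential equation. \citet{zhaoyu} recover nonmonotone paths by adding backward steps. Theorem \ref{thm:adapt} is a global and quantitative form of the monotone case, valid for every norm.

Our proofs borrow several ideas. The dual objective that we track comes from the duality between conditional gradient and subgradient methods \citep{bach15,fgm}. Our dissipation and comparison inequalities are modeled on those for subgradient flows \citep{brezis}, and the use of an earlier iterate as a reference point is familiar from \citet{sz}. Weighting inequalities so that they are all tight on one example is the approach of performance estimation \citep{dt}.

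\section{Suboptimality bounds}
\label{sec:bounds}

\subsection{Worst-case upper bounds}

Given $\kappa\in[0,1)$, let
\[
\sigma=1-\kappa,\qquad \tau=\frac1{1+\sqrt\sigma},\qquad \theta=\tau e^{-\tau},\qquad S(s)=\frac1{1+\log(s/\theta)}\quad(s\ge\theta).
\]
The constant for quadratic losses is the strictly positive function
\[
Q(\rho,\kappa)=\begin{cases}
\sigma\theta^2/2 & 0\le\rho\le\theta,\\[2pt]
\sigma\rho^2\big(S(\rho)-1/2\big) & \theta\le\rho\le\tau,\\[2pt]
\dfrac{\sigma\rho(1-\rho)^2}{2\,(2-(1+\kappa)\rho)} & \tau\le\rho<1 .
\end{cases}
\]
The constant for general losses is
\[
U(\rho,\kappa)=\int_\rho^1\sigma s\;\chi\Big(\frac{\sigma s}{1-\kappa s}\Big)\,ds,\qquad\text{where}\;\,
\chi(a)=\begin{cases}1/4 & a\le1/2,\\ a(1-a) & a>1/2.\end{cases}
\]

\begin{theorem}
\label{thm:upper}
Let $g$ be any norm, and let $f$ be convex and satisfy \eqref{eq:lip}. Every run of Algorithm \ref{alg} satisfies
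\begin{equation}
\label{eq:gen}
f(x^{(k)})-F(t)\le Lt^2\Big(U(\rho,\kappa)+21\sqrt{\epsilon/t}\Big),
\end{equation}
and $U(\rho,\kappa)\le\min\{(1-\kappa)(1-\rho^2)/8,\;3Q(\rho,\kappa)\}$. If $f$ is quadratic, then
\begin{equation}
\label{eq:quad}
f(x^{(k)})-F(t)\le Lt^2\Big(Q(\rho,\kappa)+21\sqrt{\epsilon/t}\Big).
\end{equation}
If $\alpha=1$, then also $f(x^{(k)})-F(t)\le L(t-t_0)^2/2$, whether or not $f$ is quadratic.
\end{theorem}

\noindent The proof is in Appendix \ref{app:upper}.

\lead{Remark 1.} Starting from the origin, we have
\[
Q(0,\kappa)=\tfrac12(1-\tau)^2e^{-2\tau},\qquad Q(0,0)=\frac1{8e},\qquad U(0,0)=\frac{17}{192}<1.93\,Q(0,0).
\]
As $\rho\to1$, both $Q(\rho,0)$ and $U(\rho,0)$ are asymptotic to $(1-\rho)^2/2$. The last claim of the theorem is elementary, and is included because it improves \eqref{eq:old} at every step size.

\lead{Remark 2.} The proof of \eqref{eq:old} bounds the duality gap $\ip{\nabla f(x^{(k)})}{x^{(k)}}+t\lambda(x^{(k)})$. Our proof shows that this computable quantity is at most $(1-\kappa)L(t^2-t_0^2)/8+21Lt^2\sqrt{\epsilon/t}$.

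\subsection{Matching lower bounds}

Neither the leading constant nor the order of the remainder in \eqref{eq:quad} can be improved. The proof is in Appendix \ref{app:lower}.

\begin{theorem}
\label{thm:lower}
(a) Fix $t>t_0\ge0$, $\kappa\in[0,1)$ and $\eta>0$. There is a lasso problem, with $f(\beta)=\frac12\|y-X\beta\|_2^2$, linearly independent columns $X_j$, and $L=\max_j\|X_j\|_2^2$, such that
\[
\liminf\,\big(f(\beta^{(k)})-F(t)\big)\ge Lt^2\big(Q(t_0/t,\kappa)-\eta\big)
\]
along every sequence of runs from $t_0$ to $t$ with $\epsilon\to0$ and $(1-\alpha)t/\epsilon\to\kappa$.

(b) There is a constant $c_0>0$ such that, for all large $k$, some run with a convex quadratic loss, the $\ell_1$ norm, $\alpha=1$, $t_0=0$ and $\epsilon=t/k$ satisfies
\[
f(\beta^{(k)})-F(t)\ge Lt^2\Big(\frac1{8e}+c_0\sqrt{\epsilon/t}\Big).
\]
\end{theorem}

\begin{corollary}
\label{cor:regime}
Fix $t>t_0\ge0$ and a sequence of tunings $(\epsilon,\alpha,k)$ with $t_k=t$ and $\epsilon\to0$. Then $f(x^{(k)})\to F(t)$ for every problem satisfying \eqref{eq:lip} if and only if $(1-\alpha)/\epsilon\to1/t$.
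\end{corollary}
\begin{proof}
If $\kappa\to1$, apply \eqref{eq:gen}. Otherwise $\kappa$ tends to a limit below 1 along a subsequence, and we apply Theorem \ref{thm:lower}(a).
\end{proof}

\lead{Remark 1.} The function $Q$ is constant for $\rho\le\theta$. Without shrinkage, solving the problem exactly up to $t_0=t/(2\sqrt e)\approx0.30\,t$ therefore does nothing for the worst case over quadratic losses.

\lead{Remark 2.} One may prefer to compare $x^{(k)}$ with the solution at the parameter value $g(x^{(k)})$. The upper bounds still hold, since $F$ is nonincreasing. So do the lower bounds, since our examples have $\|\beta^{(k)}\|_1=t$.

\subsection{A bound that adapts to the solution path}

Worst-case bounds do not explain why stagewise is exact, or nearly so, on many problems. For this we assume that $f$ is three times continuously differentiable, with
\begin{equation}
\label{eq:sc}
|\nabla^3f(x)[z,w,w]|\le H\,g(z)\,\nabla^2f(x)[w,w]\quad\text{for all }x,z,w,
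\end{equation}
a condition due to \citet{bach10}. Quadratic losses have $H=0$. For logistic regression, we can take $H$ to be the largest dual norm of a row of the predictor matrix. No strong convexity is assumed.

Given an absolutely continuous path of solutions $\hx(s)$, $s\in[t_0,t]$, define
\[
\cA(s)=\argmin_{g(z)\le1}\,\ip{\nabla f(\hx(s))}{z},\qquad Z=\int_{t_0}^t\min_{z\in\cA(s)}g\big(\hx'(s)-z\big)\,ds .
\]
Thus $Z$ adds up the distance between the velocity of the path and the available stagewise directions. The next two results are proved in Appendix \ref{app:adapt}.

\begin{theorem}
\label{thm:adapt}
Assume \eqref{eq:lip} and \eqref{eq:sc}, and consider a run with $\kappa\le1/2$. For any absolutely continuous path of solutions starting at $x^{(0)}$,
\[
\max_{i\le k}\,\big(f(x^{(i)})-F(t_i)\big)\le4Lt\,e^{H(2t+Z/2)}\big(Z+3\sqrt{\epsilon t}\big).
\]
\end{theorem}

\begin{corollary}
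\label{cor:iff}
Assume \eqref{eq:lip} and \eqref{eq:sc}. Fix $t_0$, $t$ and $x^{(0)}$, and take any sequence of runs with $\epsilon\to0$ and $(1-\alpha)/\epsilon\to0$. Then $\max_{i\le k}(f(x^{(i)})-F(t_i))\to0$ if and only if some path of solutions starting at $x^{(0)}$ satisfies
\[
g\big(\hx(s)-\hx(s')\big)\le|s-s'|\quad\text{for all } s,s'\in[t_0,t].
\]
\end{corollary}

\lead{Remark.} Take the $\ell_1$ norm, and suppose the gradient does not vanish along the path. At almost every $s$, the rates $d_j=\frac{d}{ds}|\hx_j(s)|$ sum to 1 and vanish on inactive coordinates. Let $m=\sum_j\max\{-d_j,0\}$. The vector with coordinates $\mathrm{sign}(\hx_j)\max\{d_j,0\}/(1+m)$ lies in $\cA(s)$, at distance $2m$ from $\hx'(s)$. Hence $Z$ is at most twice the total decrease of the absolute coefficients along the path. In particular, the limiting suboptimality of forward stagewise regression is at most $8Lt$ times this total decrease.

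\section{Discussion}
\label{sec:disc}

For quadratic losses, we have determined the worst-case limiting error of the stagewise family for every starting point and amount of shrinkage. For general smooth losses we have not found the exact constant. It lies between $Q$ and $U$, and our proof of \eqref{eq:gen} discards a Bregman divergence that the quadratic proof keeps. We also do not know how far \eqref{eq:sc} can be weakened in Corollary \ref{cor:iff}. Finally, all of our results concern the criterion in \eqref{eq:prob}. The lower bounds do not imply that stagewise estimates predict worse than exact solutions.

\appendix
\section{Appendix}

\subsection{A run in continuous time}
\label{app:flow}

Replacing $f$ by $f(t\,\cdot)/(Lt^2)$, and dividing the iterates, $\epsilon$ and $t_0$ by $t$, we may assume $L=t=1$. Then $t_0=\rho$, $\kappa=(1-\alpha)/\epsilon$, and $\epsilon\le t_1\le1$. Define
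\begin{gather*}
D(x',x)=f(x')-f(x)-\ip{\nabla f(x)}{x'-x},\\
c(x)=\ip{\nabla f(x)}{x}-f(x),\qquad P(x)=\lambda(x)+\kappa c(x).
\end{gather*}
We use three inequalities:
\begin{align}
\label{eq:coco}
D(x',x)&\ge\tfrac12\,g^*\big(\nabla f(x')-\nabla f(x)\big)^2,\\
\label{eq:c}
c(x')-c(x)&\le\ip{\nabla f(x')-\nabla f(x)}{x'},\\
\label{eq:P}
|P(x')-P(x)|&\le2\,g^*\big(\nabla f(x')-\nabla f(x)\big)\quad\text{if }\kappa g(x)\le1,\ \kappa g(x')\le1 .
\end{align}
For the first, minimize over $z$ in the smoothness bound
\[
0\le D(x'+z,x)\le D(x',x)+\ip{\nabla f(x')-\nabla f(x)}{z}+g(z)^2/2 .
\]
The two sides of the second differ by $D(x',x)\ge0$. The third follows from the second.

Continue the algorithm indefinitely past step $k$. Let $\bar\epsilon=-\log(\alpha)/\kappa$, or $\bar\epsilon=\epsilon$ if $\kappa=0$. For times $\xi\in[i\bar\epsilon,(i+1)\bar\epsilon)$, put $v(\xi)=v^{(i)}$, and solve
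\[
\dot x=v-\kappa x,\quad x(0)=x^{(0)},\qquad\qquad \dot s=\omega:=1-\kappa s,\quad s(0)=\rho .
\]
Then $x(i\bar\epsilon)=x^{(i)}$ and $s(i\bar\epsilon)=t_i$, so the run ends at time $T=k\bar\epsilon$, with $s(T)=1$. Moreover
\[
\omega=(1-\kappa\rho)e^{-\kappa\xi}\in(0,1],\qquad g(x)\le s,\qquad \kappa g(x)\le1,\qquad g(\dot x)\le2 .
\]
We use both $\xi$ and $s$ as parameters. A dot on a function is a derivative in $\xi$, and a prime is a derivative in $s$.

Write $G(\xi)=\nabla f(x(\xi))$, and likewise $\lambda(\xi)$, $c(\xi)$, $P(\xi)$. During step $i$ we have $x(\xi)=x^{(i)}+a(v^{(i)}-\kappa x^{(i)})$ for some $a\in[0,\epsilon]$. So $G(\xi)$ is within $2\epsilon$ of $\nabla f(x^{(i)})$, and
\begin{equation}
\label{eq:approx}
\ip{G}{v}\le-\lambda+4\epsilon,\qquad\text{hence}\qquad \frac{d}{d\xi}f(x)\le-\kappa f(x)-P+4\epsilon .
\end{equation}

Finally, let $N=\sigma s/\omega$. Then $\dot N=\sigma/\omega=e^{-\kappa(T-\xi)}$ and $N(T)=1$. We regard $N$ as a distribution function on $[0,T]$, with an atom of size $N(0)$ at 0. Since $N\le\dot N$ there, $\int_0^TN\,d\xi\le1$. For any distribution function $M$ on $[0,T]$ and any Lipschitz $\psi$,
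\begin{equation}
\label{eq:parts}
\int\psi\,dM=\psi(0)+\int_0^T(1-M)\dot\psi\,d\xi,\qquad \int\psi\,d(M-N)=\int_0^T(N-M)\dot\psi\,d\xi .
\end{equation}

\subsection{Proof of Theorem \ref{thm:upper}}
\label{app:upper}

Each point of the run gives a lower bound on $F(1)$. We average these bounds against a distribution $M$, which we then choose separately for general and quadratic losses. Two calculations are postponed to Lemmas \ref{lem:var} and \ref{lem:three}. We write $|\cdot|$ for the Euclidean norm.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $M\le N$ be a distribution function on $[0,T]$, and set
\[
h=\sqrt\epsilon\le1,\qquad B(\xi)=\frac2{h^2}\,D\big(x(\xi+h),x(\xi)\big).
\]

\lead{Decrease of $P$.} Let $\xi_1\ge\xi$. Combining $\lambda(\xi)\ge-\ip{G(\xi)}{v(\xi_1)}$ with \eqref{eq:approx} and \eqref{eq:c},
\[
P(\xi)-P(\xi_1)\ge\ip{G(\xi_1)-G(\xi)}{\dot x(\xi_1)}-4\epsilon .
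\]
The right side integrates over $\xi_1\in[\xi,\xi+h]$ to $h^2B(\xi)/2-4\epsilon h$. Therefore the average $\bar P(\xi)=2h^{-2}\int_0^h(h-a)P(\xi+a)\,da$ satisfies
\[
\frac{d}{d\xi}\bar P(\xi)=-\frac2{h^2}\int_0^h\big(P(\xi)-P(\xi+a)\big)\,da\le-B(\xi)+8h .
\]
By \eqref{eq:P}, $P$ is 4-Lipschitz in $\xi$, so $|\bar P-P|\le4h/3$. Using \eqref{eq:parts} and $0\le N-M\le N$,
\begin{equation}
\label{eq:diss}
\int P\,d(M-N)\le-\int_0^T(N-M)B\,d\xi+11h .
\end{equation}

\lead{The averaged bound.} By \eqref{eq:opt}, $f(x^{(0)})=-c(0)-\rho\lambda(0)=-\omega(0)c(0)-\rho P(0)$. Integrating \eqref{eq:approx} against $e^{-\kappa(T-\xi)}=\dot N$ thus gives
\[
f(x^{(k)})\le-\sigma c(0)-\int P\,dN+4\epsilon .
\]
Since $c+\lambda=P+\sigma c$, this and \eqref{eq:diss} yield
\begin{equation}
\label{eq:master}
f(x^{(k)})+\int(c+\lambda)\,dM\le\sigma\int\big(c-c(0)\big)\,dM-\int_0^T(N-M)B\,d\xi+15h .
\end{equation}
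Also, because $g(\hx(1))\le1$, at every time we have
\begin{equation}
\label{eq:dual}
-F(1)=c-\ip{G}{\hx(1)}-D(\hx(1),x)\le c+\lambda-D(\hx(1),x).
\end{equation}

\lead{General losses.} By \eqref{eq:c}, $c$ is 4-Lipschitz on $[0,T+h]$. So $\bar c(\xi)=h^{-1}\int_0^hc(\xi+a)\,da$ is within $2h$ of $c(\xi)$. By \eqref{eq:coco} and \eqref{eq:lip}, $g^*(G(\xi+h)-G(\xi))\le h\min\{\sqrt B,2\}$. As $s(\xi+h)\le s+h\omega$, inequality \eqref{eq:c} gives
\[
\frac{d}{d\xi}\bar c=\frac{c(\xi+h)-c(\xi)}h\le s\sqrt B+2h\omega .
\]
Now use \eqref{eq:parts}, $\int_0^T\omega\,d\xi\le1$, and $\sigma s=N\omega$. The right side of \eqref{eq:master} is at most
\[
\int_0^T\Big((1-M)N\omega\sqrt B-(N-M)B\Big)d\xi+21h\;\le\;\int_\rho^1\sigma s\,\frac{(1-M)^2N}{4(N-M)}\,ds+21h,
\]
provided $M<N$ on $(0,T)$. For $M=\max\{2N-1,0\}$, the fraction equals $\chi(N)$. Together with \eqref{eq:dual} and $D\ge0$, this proves \eqref{eq:gen}. The bounds on $U$ follow from $\chi\le1/4$ and Lemma \ref{lem:three}.

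If instead $M$ is the point mass at $T$, the fraction equals $1/4$, and the left side of \eqref{eq:master} is the duality gap. This proves Remark 2 after the theorem.

\lead{Quadratic losses.} Write the Hessian as $X^TX$. Then $|Xz|\le g(z)$ by \eqref{eq:lip}, $D(x',x)=|X(x'-x)|^2/2$, and $c(x)=|Xx|^2/2-f(0)$. Put $u=X\hx(1)$, and take $M$, $K$, $\Psi$, $J$ from Lemma \ref{lem:var}. Since $(N-M)\omega=K\ge0$, this $M$ is allowed. By \eqref{eq:master} and \eqref{eq:dual},
\[
f(x^{(k)})-F(1)\le\int\Psi(Xx)\,dM-\frac\sigma2|Xx(0)|^2-\int_0^T(N-M)B\,d\xi+15h .
\]
Let $p(\xi)=h^{-1}\int_0^hXx(\xi+a)\,da$. Then
\[
|\dot p|^2=B\le4,\qquad |p-Xx|\le h,\qquad |p|\le s+h/2,\qquad \kappa|p|\le1 .
\]
The gradient $\nabla\Psi(q)=u-\kappa q$ has norm at most 2 on the segment from $Xx$ to $p$. So replacing $Xx$ by $p$ costs at most $2h$ in the first term. It costs at most $3h/2$ in the second. Also $(N-M)B\,d\xi=K|p'|^2ds$. Hence
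\[
f(x^{(k)})-F(1)\le J(p,u)+18.5\,h .
\]
For $s\le\theta<1/2$ we have $|p'|=|\dot p|/\omega\le4$. Lemma \ref{lem:var}(a) now gives \eqref{eq:quad}.

\lead{The last claim.} If $\alpha=1$, then $f(x^{(i+1)})\le f(x^{(i)})-\epsilon\lambda_i+\epsilon^2/2$ and $\lambda_i\ge\lambda_0-i\epsilon$. Summing, $f(x^{(k)})\le F(\rho)-(1-\rho)\lambda_0+(1-\rho)^2/2$. By \eqref{eq:opt}, this is at most $F(1)+(1-\rho)^2/2$.
\end{proof}

The first lemma solves the variational problem that produces $Q$. Put $r_0=\max\{\rho,\theta\}$ and $r_1=\max\{\rho,\tau\}$, and recall that $\omega=1-\kappa s$.

\begin{lemma}
\label{lem:var}
On $[\rho,1]$, let $M(s)=0$ for $s<r_1$, and $M(s)=1-(1-s)(\omega+\sigma)/\omega^2$ for $s\ge r_1$. Then $M$ is a distribution function, and $K=\sigma s-M\omega$ is nonnegative. For a vector $u$ and a Lipschitz curve $p$ in a Euclidean space, define
\[
\Psi(q)=\frac\sigma2|q|^2-\frac12|q-u|^2,\qquad
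J(p,u)=\int\Psi(p)\,dM-\frac\sigma2|p(\rho)|^2-\int_\rho^1K|p'|^2\,ds .
\]

(a) Let $0\le h\le1$. If $|p(s)|\le s+h/2$ for all $s$, and $|p'(s)|\le4$ for $s\le\theta$, then $J(p,u)\le Q(\rho,\kappa)+5h/2$.

(b) There are $u_*\in(0,1)$ and a concave, continuously differentiable scalar function $p_*$ with $J(p_*,u_*)=Q(\rho,\kappa)$, such that $p_*(\rho)=\rho$, $0<p_*'\le1$, and $\kappa p_*+\omega p_*'=u_*$ on $[r_1,1]$.
\end{lemma}

\begin{proof}
Note that $\omega(\tau)=\sqrt\sigma=(1-\tau)/\tau$, and $\omega-\sigma=\kappa(1-s)$. The function $(1-s)(\omega+\sigma)/\omega^2$ equals 1 at $\tau$, equals 0 at 1, and has derivative $-2\sigma^2/\omega^3$. So $M$ is a distribution function, with an atom at $\rho$ if $\rho>\tau$. Since $\omega-\sigma s=1-s$, we find $K=\sigma s$ for $s<r_1$, and $K=\sigma(1-s)/\omega$ for $s\ge r_1$.

\lead{The interval $[r_1,1]$.} Let $z=(u-\kappa p)/\omega$. Then $\nabla\Psi(p)=\omega z$ and $z'=\kappa(z-p')/\omega$. Expanding both sides verifies that
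\[
(1-M)\,\omega\ip{z}{p'}-K|p'|^2+\frac{d}{ds}\,\frac{(1-s)^2|z|^2}2=-K|p'-z|^2 .
\]
Let the subscript 1 denote values at $r_1$, so that $u-p_1=\omega_1z_1-\sigma p_1$. Integrating the identity, and integrating $\int\Psi(p)\,dM$ by parts, we get
\[
\int\Psi(p)\,dM-\int_{r_1}^1K|p'|^2ds\le\frac\sigma2|p_1|^2-\frac12|\omega_1z_1-\sigma p_1|^2+\frac12(1-r_1)^2|z_1|^2,
\]
with equality if $p'=z$. The right side is strictly concave in $z_1$, because $\omega_1^2-(1-r_1)^2=\sigma r_1(\omega_1+1-r_1)>0$. Its maximum is $\sigma(1/2+A)|p_1|^2$, where $A$ and the maximizer are
\begin{equation}
\label{eq:z1}
A=\frac{(1-r_1)^2}{2r_1(\omega_1+1-r_1)},\qquad z_1=\frac{\omega_1\,p_1}{r_1(\omega_1+1-r_1)} .
\end{equation}
If $\rho\ge\tau$, this says $J\le\sigma A|p(\rho)|^2$. Here $\sigma A\rho^2=Q$, $A\le1/4$, and $|p(\rho)|^2\le\rho^2+2h$, so (a) holds in this case.

\lead{The interval $[r_0,\tau]$.} Now let $\rho<\tau$. Then $1/2+A=1/(1+\tau)=S(\tau)$. Since $S'=-S^2/s$,
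\[
\big(S|p|^2\big)'-s|p'|^2=-s\,|p'-Sp/s|^2 .
\]
Integrating over $[r_0,\tau]$ gives
\begin{equation}
\label{eq:Jr0}
J\le\sigma\Big(S(r_0)|p(r_0)|^2-\frac12|p(\rho)|^2-\int_\rho^{r_0}s|p'|^2ds\Big),
\end{equation}
and this step loses nothing if $p'=Sp/s$. If $\rho\ge\theta$, the right side is $\sigma(S(\rho)-1/2)|p(\rho)|^2\le Q+h$.

\lead{The interval $[\rho,\theta]$.} If $\rho<\theta$, then $S(r_0)=1$. Since $2\ip p{p'}-s|p'|^2\le s+h|p'|$, the bracket in \eqref{eq:Jr0} equals
\[
\frac12|p(\rho)|^2+\int_\rho^\theta\big(2\ip p{p'}-s|p'|^2\big)ds\le\frac{\rho^2}2+h+\int_\rho^\theta(s+4h)\,ds\le\frac{\theta^2}2+\frac{5h}2,
\]
where we used $\theta\le1/e$. This completes (a). For $p(s)=s$, the bracket is exactly $\theta^2/2$.

\lead{Equality.} Let $p_*(s)=s$ on $[\rho,r_0]$, and $p_*(s)=r_0S(r_0)/S(s)$ on $[r_0,r_1]$. On $[r_1,1]$, continue linearly with the slope $z_1$ from \eqref{eq:z1}. Put $u_*=\kappa p_1+\omega_1z_1$. Then $p_*'=Sp_*/s$ on the second interval and $z=z_1=p_*'$ on the third. So every step above is an equality when $h=0$, and $J(p_*,u_*)=Q$.

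The slopes on the three intervals are $1$, $r_0S(r_0)/s$ and $z_1$. They lie in $(0,1]$ and agree wherever two nondegenerate intervals meet, so $p_*$ is concave and continuously differentiable. Finally, $p_1\le r_1$ and $z_1<1$ give $u_*<1$.
\end{proof}

\begin{lemma}
\label{lem:three}
For all $\rho,\kappa\in[0,1)$, we have $U(\rho,\kappa)\le3Q(\rho,\kappa)$.
\end{lemma}
\begin{proof}
First let $\rho\ge\tau$, so that $\rho\ge1/2$, and put $w=(1-\rho)/(1-\kappa\rho)$. As $\chi$ is nonincreasing, $U\le\sigma(1-\rho^2)\chi(1-w)/2$. Also $Q=\sigma\rho(1-\rho)w/(2(1+w))$. Both cases in the definition of $\chi$ give $\chi(1-w)\le w/(1+w)$. Hence $U/Q\le(1+\rho)/\rho\le3$.

On $[0,\tau]$ we have $\sigma\rho/(1-\kappa\rho)\le1-\tau\le1/2$. So the derivative of $3Q-U$ in $\rho$ is $\sigma\rho\,(1/4-3(1-S(r_0))^2)$. This changes sign at most once, from positive to negative, and it suffices to check the endpoints. We have treated $\rho=\tau$. At $\rho=0$, the bound $\theta\ge1/(2\sqrt e)$ gives $3Q\ge3\sigma/(8e)\ge\sigma/8\ge U$.
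\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

By rescaling, take $t=1$. For part (a), we build a design on which one fitted value follows the curve $p_*$ of Lemma \ref{lem:var}.

\begin{proof}[Proof of part (a)]
Let $b_*=\kappa p_*+\omega p_*'$. Then $b_*\le\kappa s+\omega=1$ and $b_*'=\omega p_*''\le0$, so $b_*$ is nonincreasing with values in $[u_*,1]$. Define a concave function $\phi$ on $[0,1]$ with $\phi(0)=0$ by giving it slope 1 on $[0,\rho)$, slope $b_*(s)$ at $p_*(s)$, and slope $u_*$ beyond $p_*(1)$. For $b\in[u_*,1]$, let $m(b)=\max_{q\in[0,1]}(\phi(q)-bq)$. Then $m$ is 1-Lipschitz, $0\le m\le1$, $m(1)=0$, and
\begin{equation}
\label{eq:conj}
\phi(q)=\min_{b\in[u_*,1]}\big(bq+m(b)\big),
\end{equation}
where the minimum is attained at $b=b_*(s)$ when $q=p_*(s)$.

\lead{The design.} Fix $\gamma\in(0,1)$ and a grid $1=b_0>b_1>\cdots>b_I=u_*$ of mesh at most $\gamma$. Put $m_0=-\gamma$, and $m_j=m(b_j)$ for $j\ge1$. In $\R\times\R^{I+1}$, take
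\[
X_j=(b_j,\sqrt\gamma\,e_j),\quad j=0,\ldots,I,\qquad y=\Big(0,\;\sum_j\frac{4-m_j}{\sqrt\gamma}\,e_j\Big).
\]
The columns are linearly independent, and $L=1+\gamma$. With $q=\sum_jb_j\beta_j$, we have, up to an additive constant,
\[
f(\beta)=\frac{q^2}2+\frac\gamma2|\beta|^2+\sum_j(m_j-4)\beta_j .
\]
When $\beta\ge0$ and $\|\beta\|_1\le1$, each partial derivative $\nabla_jf$ is negative and within $\gamma$ of $b_jq+m(b_j)-4$. At $\beta=\rho e_0$, we have $\nabla_0f\le\rho-4=\phi(\rho)-4\le\nabla_jf$ for $j\ge1$. So $\rho e_0$ is the solution at $t_0=\rho$, and it is unique. By induction, every direction $v$ used in a run is a probability vector. The interpolated run therefore has $\beta\ge0$ and $\|\beta\|_1=s$.

\lead{The run follows $p_*$.} Write $\kappa_\epsilon$ and $T_\epsilon$ for the parameters of a run. The symbols $\kappa,T,s,N$ will refer to the limiting value $\kappa$. As $\kappa<1$, we have $T_\epsilon\to T<\infty$. Below, constants in $O(\cdot)$ depend only on $\rho$ and $\kappa$, and $o(1)$ refers to the sequence of runs.

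Let $\bar b=\sum_jv_jb_j$, $\bar m=\sum_jv_jm(b_j)$, and $q_*(\xi)=p_*(s(\xi))$. Then
\[
\dot q=\bar b-\kappa_\epsilon q,\qquad \dot q_*=b_*-\kappa q_*,\qquad q(0)=q_*(0)=\rho .
\]
By the first part of \eqref{eq:approx}, whose error is now $4L\epsilon$, and by \eqref{eq:conj},
\[
\bar bq+\bar m\le\phi(q)+4\gamma+8\epsilon,\qquad \bar bq_*+\bar m\ge\phi(q_*).
\]
Subtracting, and using $\phi(q)-\phi(q_*)\le b_*(q-q_*)$, we get $(\bar b-b_*)(q-q_*)\le4\gamma+8\epsilon$. Hence $\frac{d}{d\xi}(q-q_*)^2\le8\gamma+o(1)$. It follows that $|q-q_*|\le O(\sqrt\gamma)+o(1)$, uniformly on $[0,\min\{T,T_\epsilon\}]$.

\lead{The final loss.} Let $Y=q^2/2+\sum_jm(b_j)\beta_j$ and $P_*=\kappa q_*^2/2-\phi(q_*)$. By \eqref{eq:conj},
\[
\dot Y=-\kappa_\epsilon Y-\kappa_\epsilon q^2/2+\bar bq+\bar m\ge-\kappa Y-P_*-O(\sqrt\gamma)-o(1).
\]
We have $Y(0)=\rho^2/2=-\omega(0)\rho^2/2-\rho P_*(0)$, and $\dot Y$ is bounded. Integrating against $\dot N$ gives
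\[
Y(T_\epsilon)\ge-\frac{\sigma\rho^2}2-\int P_*\,dN-O(\sqrt\gamma)-o(1).
\]
We compare with the feasible point $e_I$. Take $M$ and $\Psi$ from Lemma \ref{lem:var}, with $u=u_*$. On the support of $M$ we have $b_*=u_*$, so $m(u_*)=\phi(q_*)-u_*q_*$. This rearranges to $-u_*^2/2-m(u_*)=\Psi(q_*)+P_*$. Therefore
\begin{align*}
f(\beta^{(k)})-f(e_I)&\ge Y(T_\epsilon)-u_*^2/2-m(u_*)-2\gamma\\
&\ge\int\Psi(q_*)\,dM-\frac{\sigma\rho^2}2+\int P_*\,d(M-N)-O(\sqrt\gamma)-o(1).
\end{align*}
Now $\dot P_*=(\kappa q_*-b_*)\dot q_*=-\dot q_*^2$. By \eqref{eq:parts}, the last integral is $-\int_\rho^1K(p_*')^2ds$. The first three terms thus add up to $J(p_*,u_*)=Q(\rho,\kappa)$. Since $L=1+\gamma$, taking $\gamma$ small finishes the proof.
\end{proof}

For part (b), we use a new predictor at each step, and slightly reduce the inner products between predictors used at nearby steps.

\begin{proof}[Proof of part (b)]
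Here $\theta=1/(2\sqrt e)$. Let $b(s)=\min\{1,\max\{\theta/s,2\theta\}\}$, with $b(0)=1$, and let $b_j=b(j/k)$ for $j=0,\ldots,k$. With $h=1/(3\sqrt k)$, define
\[
E(a,a')=\tfrac12\max\Big\{0,\;\min\big\{h-|a-a'|,\;0.1-|a-0.8|,\;0.1-|a'-0.8|\big\}\Big\},
\]
and
\[
\Gamma_{lj}=b_lb_j-E(b_l,b_j)\quad(l\ne j),\qquad \Gamma_{ll}=b_l^2+\sum_{j\ne l}E(b_l,b_j).
\]
The matrix $\Gamma$ is $(b_lb_j)$ plus a graph Laplacian, so it is positive semidefinite. The values $b_j$ in $(0.7,0.9)$ are at least $1/k$ apart. So the sum in $\Gamma_{ll}$ is at most $2hk\cdot h/2=1/9$, and it vanishes unless $b_l<0.9$. It follows that $\max_{l,j}|\Gamma_{lj}|=\Gamma_{00}=1$.

The function $E$ is $\frac12$-Lipschitz in each argument, and $b_l\ge2\theta>1/2$. So $a\mapsto b_la-E(b_l,a)$ is increasing. Together with $\Gamma_{ll}\ge b_l^2$, this gives
\begin{equation}
\label{eq:order}
\Gamma_{lj}\le\Gamma_{l,l+1}\;\;\text{for } j>l,\qquad \Gamma_{lj}\ge\Gamma_{l,l+1}\;\;\text{for } j\le l .
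\end{equation}

Take the loss
\[
f(\beta)=\frac12\beta^T\Gamma\beta+\sum_{j=0}^k(m_j-4)\beta_j,\qquad m_j=\frac1k\sum_{l<j}(\Gamma_{l,l+1}-\Gamma_{lj}).
\]
It has $L=1$, and all its partial derivatives are negative on the unit $\ell_1$ ball. At $\beta^{(i)}=k^{-1}\sum_{l<i}e_l$, we have $\nabla_if=k^{-1}\sum_{l<i}\Gamma_{l,l+1}-4$, and
\[
k(\nabla_jf-\nabla_if)=\begin{cases}\sum_{i\le l<j}(\Gamma_{l,l+1}-\Gamma_{lj}) & j>i,\\[2pt] \sum_{j\le l<i}(\Gamma_{lj}-\Gamma_{l,l+1}) & j<i.\end{cases}
\]
Both sums are nonnegative by \eqref{eq:order}. So $\beta^{(0)},\ldots,\beta^{(k)}$ is a run with $\epsilon=1/k$.

Convexity gives $f(\beta^{(k)})\ge k^{-1}\sum_{i<k}\nabla_if(\beta^{(i)})$. Since $\Gamma_{lk}=2\theta b_l$ for all $l$, and $b$ is Lipschitz,
\begin{align*}
f(\beta^{(k)})-f(e_k)&\ge\frac{2\theta}k\sum_{l<k}b_l-2\theta^2-\frac1{k^2}\sum_{l<k}(l+1)\Gamma_{l,l+1}\\
&=2\theta\int_0^1b\,ds-2\theta^2-\int_0^1sb^2\,ds+O(1/k)+\frac1{k^2}\sum_{l<k}(l+1)E(b_l,b_{l+1}).
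\end{align*}
The two integrals are $5\theta/2$ and $5\theta^2/2$, so the first three terms add up to $\theta^2/2=1/(8e)$. For large $k$, we have $E(b_l,b_{l+1})\ge h/4$ whenever $0.36\le l/k\le0.40$. The last term is then at least a positive constant times $k^{-1/2}$, as required.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:adapt} and Corollary \ref{cor:iff}}
\label{app:adapt}

We use the normalization of Appendix \ref{app:flow}, which replaces $H$ by $Ht$ and $Z$ by $Z/t$. By \eqref{eq:opt}, $F$ is convex and Lipschitz on $[0,1]$, with $F'(s)=-\lambda(\hx(s))$ almost everywhere.

\begin{proof}[Proof of Theorem \ref{thm:adapt}]
Since $\omega\ge1/2$ on $[0,T]$, we have $T\le2$. Let $w(\xi)=\hx(s(\xi))$, and put
\[
\tilde v=\dot w+\kappa w=\omega\,\hx'(s)+(1-\omega)\,\hx(s)/s .
\]
Let $v^\circ$ be a nearest point to $\tilde v$ in $\cA(s)$, and let $\zeta=g(\tilde v-v^\circ)$. The set $\cA(s)$ is convex, and it contains $\hx(s)/s$ by \eqref{eq:opt}. So $\zeta$ is at most $\omega$ times the distance from $\hx'(s)$ to $\cA(s)$. Hence $\int_0^T\zeta\,d\xi\le Z$. Also $g(\dot w)\le2+\zeta$.

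Let $\delta=\nabla f(x)-\nabla f(w)$, and
\[
V=\ip{\delta}{x-w}=\int_0^1\nabla^2f\big(w+a(x-w)\big)[x-w,x-w]\,da .
\]
Applying \eqref{eq:coco} in both directions gives $g^*(\delta)^2\le V$. By \eqref{eq:approx} and the definition of $\cA(s)$, we have $\ip\delta{v-v^\circ}\le4\epsilon$. Differentiating the integral and using \eqref{eq:sc}, we get, almost everywhere,
\[
\dot V\le2\ip\delta{v-\tilde v}-2\kappa V+H(2+\zeta)V\le8\epsilon+2\zeta\sqrt V+H(2+\zeta)V .
\]
So $W=V\exp(-H\int_0^\xi(2+\zeta))$ satisfies $W(0)=0$ and $\dot W\le8\epsilon+2\zeta\sqrt W$. Its maximum $W_*$ on $[0,T]$ obeys $W_*\le16\epsilon+2Z\sqrt{W_*}$, whence
\begin{equation}
\label{eq:V}
\max_{[0,T]}\sqrt V\le e^{H(2+Z/2)}\big(2Z+4\sqrt\epsilon\big).
\end{equation}

By \eqref{eq:opt}, $\frac d{d\xi}f(w)=-\omega\lambda(w)=-\kappa f(w)-P(w)$. Subtracting this from \eqref{eq:approx} and using \eqref{eq:P},
\[
\frac d{d\xi}\big(f(x)-f(w)\big)\le-\kappa\big(f(x)-f(w)\big)+2\sqrt V+4\epsilon .
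\]
Since $\int_0^\xi e^{-\kappa a}\,da\le s(\xi)\le1$, we conclude that $f(x)-f(w)\le2\max\sqrt V+4\epsilon$ on $[0,T]$. The result follows from \eqref{eq:V} and $\epsilon\le\sqrt\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
A 1-Lipschitz path of solutions has $g(\hx')\le1$ and $\ip{\nabla f(\hx)}{\hx'}=F'=-\lambda(\hx)$ almost everywhere. Thus $\hx'(s)\in\cA(s)$ and $Z=0$, and Theorem \ref{thm:adapt} gives the convergence.

Conversely, the interpolated runs, as functions of $s\in[\rho,1]$, have Lipschitz constant at most $(1+\kappa)/(1-\kappa)$, which tends to 1. By the Arzel\`a-Ascoli theorem, a subsequence converges uniformly to a 1-Lipschitz path starting at $x^{(0)}$. This path is feasible at every $s$. The values $t_i$ have spacing at most $\epsilon$, and $f$ and $F$ are continuous. So if $\max_i(f(x^{(i)})-F(t_i))\to0$, the path is also optimal at every $s$.
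\end{proof}

\end{document}
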